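# Does Low Rank Replace the Vocabulary? Sharp Regret Bounds for Tag Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tag completion methods assume that the tag distributions of all images lie in an $r$-dimensional subspace, and this is said to reduce a vocabulary of $m$ words to one of $r$ words. We ask whether the reduction is exact. We prove that, with $k$ tags per image, the minimax log-loss regret of every rank $r$ model exceeds that of an $r$-word vocabulary by at most $C\min\{k,\sqrt{r^3/k}\}$. The constant $C$ is absolute, and nothing is assumed about $m$ or the tag probabilities. Thus the $r$-word vocabulary is asymptotically the hardest rank $r$ model, down to the additive constant. We also determine all models that tie with it. To handle an unknown subspace, we bound the regret of every algebraic model, singular or not, by its dimension and degree alone. The proofs integrate the likelihood over complex vectors.

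**Keywords:** Tag prediction, low rank probability matrix, minimax regret, topic model, Monge–Ampère measure.

## 1 Introduction

A user typically gives an image a handful of tags from a large vocabulary, so further tags can be predicted only if images share some structure. Feng, Feng, Jin and Jain [7] assume that the tags of image $i$ are independent draws from a distribution $\mathbf p_i$ on $m$ words, and that $P=(\mathbf p_1,\dots,\mathbf p_n)$ has rank $r$. From a comparison of two error bounds, they conclude that the assumption substitutes $r$ for $m$.

We ask whether this holds for the prediction problem itself. *Can a rank $r$ model be harder to predict than a vocabulary of $r$ words?* We measure difficulty by minimax regret under logarithmic loss, the loss used to fit the model in [7].

If every $\mathbf p_i$ is a mixture of $r$ given topics, the answer is no, because each tag is a random function of one of $r$ topic labels. But rank $r$ is a weaker condition. Already at rank three, the number of topics needed is unbounded (Section 5), so there are no labels to reduce to.

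This paper makes three contributions. First, the excess regret over an $r$-word vocabulary is $O(\sqrt{r^3/k})$, uniformly over all vocabularies and subspaces. It is therefore $o(r)$ when $k\gg r$ and $o(1)$ when $k\gg r^3$. Second, each model either is an $r$-word vocabulary with its words split into synonyms, or is strictly easier for all large $k$. Finally, an algebraic model $X$ of dimension $D$ has regret at most $\frac D2\log(1+N/D)+\log\deg X+6D$ on $N$ observations. This covers the nonconvex set of all rank $r$ matrices.

Section 2 discusses earlier work, and Section 3 constructs the predictor. Section 4 contains the theorems and proofs, Section 5 gives examples, and Section 6 states what remains open.

## 2 Related Work

**Low Rank Probability Matrices.** Work after [7] has obtained estimation rates for low rank probability matrices and tensors [4,11,20]. These rates hold up to constant or logarithmic factors, so they cannot decide which rank $r$ model is hardest. We use the model of [7] but none of its error bounds.

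**Minimax Regret.** Shtarkov [17] characterized minimax regret, and its asymptotics for a full vocabulary are known [18,22]. The same value bounds the regret of mixtures of $r$ given distributions [15]. For a fixed regular family, the constant term is the logarithm of the Jeffreys integral [16,19], with a remainder that depends on the family. For general convex parameter sets, a uniform prior [5] or a dimension count gives regret about $(r-1)\log k$, twice the correct leading term. Bounds of this kind are used for quantum states [24], where sharper constants have been asked for [13], although that setting also allows adversarial measurements. For singular models, there are asymptotics for a fixed model [21] and Euclidean covering bounds [23]. Our bounds hold at every sample size and do not involve the ambient dimension.

**Tools.** Takeuchi and Barron [19] showed the value of priors that leave the model, and ours does so too. The function in Lemma 3 is the known extremal function of the simplex [1]. The proof of Theorem 2 uses a variant of Lewis weights [12] and the convexity of log-determinants familiar from Brascamp–Lieb theory [2]. The change of variables in Theorem 3 is related to the identification of a complexified sphere with its cotangent bundle [9].

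## 3 Tag Prediction by Complex Mixtures

### 3.1 Low Rank Models and Regret

Let $\Delta_m$ be the probability simplex in $\mathbb R^m$. Let $V\subseteq\mathbb R^m$ be a subspace of dimension $r\ge2$ that meets $\Delta_m$, and put $d=r-1$. For a tag sequence $w\in[m]^k$, write $p(w)=\prod_i p_{w_i}$. A predictor is a distribution $q$ on $[m]^k$, whose conditionals suggest each tag from the previous ones. By [17], the minimax regret is

$$\mathrm{Reg}_k(V):=\min_q\max_w\max_{p\in V\cap\Delta_m}\log\frac{p(w)}{q(w)}=\log\sum_w\max_{p\in V\cap\Delta_m}p(w).$$

Let $\rho_r(k)=\mathrm{Reg}_k(\mathbb R^r)$ be the regret of an $r$-word vocabulary. Its leading terms are

$$L_r(k):=\frac d2\log\frac k{2\pi}+\log\frac{\pi^{r/2}}{\Gamma(r/2)}=\log\frac{(2k)^{d/2}\,\Gamma(d/2+1)}{d!}.$$

For $z\in\mathbb C^m$, let $|z|$ be the vector of moduli and $|z|_1$ its sum. On the hyperplane $E=\{z:\sum_jz_j=1\}$, define

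$$\tau(z)=|z|_1-1=\sum_j(|z_j|-\operatorname{Re}z_j).$$

This vanishes exactly on $\Delta_m$. For a level $T>0$ we always write $R=\sqrt{T(2+T)}$.

### 3.2 The Predictor

Fix $p^\circ\in V\cap\Delta_m$ and a real $m\times d$ matrix $A$ whose columns are a basis of $\{v\in V:\sum_jv_j=0\}$. Its rows $a_j$ span $\mathbb R^d$ and satisfy $\sum_ja_j=0$. For $\theta\in\mathbb C^d$, put $z=p^\circ+A\theta$. Coordinates with $a_j=0$ contribute nothing to $\tau$, and we omit them from sums in this parametrization.

Let $g$ be a standard complex Gaussian, with $\mathbb E|g|^2=1$, and let $Y=(\operatorname{Im}g)^2/(1+|g|^2)$. Fix an absolute constant $\kappa$ large enough that $\mathbb E\log(1+\kappa Y)\ge4$. Define

$$H_\kappa(\theta)=\sum_j\frac{1+\kappa\sin^2(\arg z_j)}{|z_j|}\,a_ja_j^\top,$$

$$\Lambda(w)=\Big(\frac k{2\pi}\Big)^d\int_{\mathbb C^d}\prod_{i=1}^k|z_{w_i}|\;e^{-2k\tau(z)}\det H_\kappa(\theta)\,d\theta. \tag{1}$$

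The predictor is $\Lambda$ normalized to sum to one. It is a Bayes mixture of the distributions $|z|/|z|_1$, which usually lie outside $V$. The term with $\kappa$ compensates for rare tags.

## 4 Theoretical Guarantee

**Theorem 1.** *There is an absolute constant $C$ such that, for all $m,r,k$ and $V$,*

$$\mathrm{Reg}_k(V)\le\rho_r(k)+C\min\Big\{k,\sqrt{r^3/k}\Big\}.$$

*For $k\ge r$, the predictor (1) has regret at most $L_r(k)+C\sqrt{r^3/k}$.*

The remainder in the second statement has the best possible order. Indeed, for each $r$, the quantity $\sqrt k\,(\rho_r(k)-L_r(k))$ tends to $\sqrt2\,r\,\Gamma(r/2)/(3\Gamma(d/2))\asymp r^{3/2}$ [18].

We need four supporting lemmas. The first is known, and its identity appears in [14] in the form of a sum.

**Lemma 1.** *If $Z\sim\mathrm{Gamma}(d,1)$, then $e^{\rho_r(k)}=\mathbb E(1+Z/k)^k$. Moreover, $\rho_r(k)\ge L_r(k)$ and $\mathrm{Reg}_k(V)\le\rho_r(k)+k$.*

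*Proof.* The number $e^{\rho_r(k)}$ is the trace of the Markov chain that resamples $k$ words from the current empirical distribution. Functions on its states are polynomials of degree at most $k$ in $d$ counts. Modulo lower degrees, the chain multiplies a monomial of degree $j$ by $k(k-1)\cdots(k-j+1)/k^j$. There are $\binom{j+d-1}j=\mathbb EZ^j/j!$ such monomials, which gives the identity. Integrating $(1+x/k)^k\ge e^{x-x^2/2k}$ against the Gamma density gives $\rho_r(k)\ge L_r(k)$.

Next, let $\hat p_w$ maximize $p(w)$ over $V\cap\Delta_m$. The stochastic matrix $(\hat p_w(w'))_{w,w'}$ has rows in $\mathrm{Sym}^kV$. Its trace is at most its rank, hence at most $\binom{k+d}k\le e^k(1+d/k)^k$. By Jensen's inequality, $(1+d/k)^k\le e^{\rho_r(k)}$. ∎

We abbreviate plurisubharmonic to *psh*. A $C^2$ function $W$ is psh when its Levi matrix $\mathcal LW=(4\partial_a\bar\partial_bW)$ is positive semidefinite. A continuous function that is psh off finitely many complex hyperplanes is psh. We normalize $dd^c=\frac i\pi\partial\bar\partial$. Where $W$ is $C^2$ on $\mathbb C^d$, the measure $(dd^cW)^d$ then has density $d!\,(2\pi)^{-d}\det\mathcal LW$.

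**Lemma 2.** ([3], [6, Ch. III]) *Let $X$ be an algebraic subset of pure dimension $D$ in a complex affine space. Let all functions below be continuous and psh on that space.*

(a) *The product $dd^cW_1\wedge\dots\wedge dd^cW_D$ defines a positive measure on $X$, which is local and additive in each $W_i$.*

(b) *If $W\le\gamma\log(1+\|z\|)+O(1)$, then $\int_X(dd^cW)^D\le\gamma^D\deg X$.*

(c) *If $\Psi\le\Phi$, with equality outside a compact subset of a bounded open set $\Omega$, then $\int_{X\cap\Omega}u\,(dd^c\Psi)^D\le\int_{X\cap\Omega}u\,(dd^c\Phi)^D$.*

(d) *For $p\in X$ and any complex norm, $(dd^c\log\max\{\|z-p\|,\epsilon\})^D$ gives mass at least one to $X\cap\{\|z-p\|\le\epsilon\}$.*

Here (b) is Bézout's inequality and (c) is integration by parts. Part (d) says that the Lelong number of $X$ at $p$ is at least one.

**Lemma 3.** *The function $U=\operatorname{arccosh}|z|_1$ is psh on $E$. Where $\tau>0$ and no coordinate vanishes, the kernel of its Levi form is spanned by $\zeta=z-|z|/|z|_1$. For each $T>0$, there is a continuous psh function $W_T$ equal to $|z|_1$ on $\{\tau\le T\}$ and to $RU+\mathrm{const}$ on $\{\tau\ge T\}$.*

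*Proof.* Put $s=|z|_1$ and $\langle v,v'\rangle=\sum_jv_j\bar v'_j/|z_j|$. For $v$ with $\sum_jv_j=0$, we have $\mathcal Ls(v)=\langle v,v\rangle$ and $2\partial s(v)=\langle v,z\rangle=\langle v,\zeta\rangle$. Also $\langle\zeta,\zeta\rangle=s-1/s$. The chain rule gives

$$\mathcal LU(v)=\frac1{\sqrt{s^2-1}}\Big(\langle v,v\rangle-\frac{|\langle v,\zeta\rangle|^2}{\langle\zeta,\zeta\rangle}\Big),$$

and Cauchy–Schwarz applies. Where $\tau=0$, the function $U$ attains its minimum, so the sub-mean inequality also holds there. Finally, take $W_T=\chi(U)$, where $\chi$ is $\cosh$ up to $\operatorname{arccosh}(1+T)$ and continues linearly with slope $R$. ∎

**Lemma 4.** *Let $f\ge0$ be continuous and $\pi$-periodic, with $\epsilon=\frac14\int_0^{2\pi}f\in(0,\frac12]$. For $z=A\theta$, put $K_f(\theta)=\sum_j(1+f(\arg z_j))\,a_ja_j^\top/|z_j|$. Then, for all $s>0$,*

$$\int_{|A\theta|_1<s}\det K_f\,d\theta\le\frac{\big(2\pi s(1+10\epsilon)\big)^d}{d!}.$$

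*Proof.* On $\mathbb C$ define

$$\nu(\omega)=\frac14\int_0^{2\pi}|\operatorname{Im}(e^{-i\phi}\omega)|\,(1+f(\phi))\,d\phi.$$

Then $|\omega|\le\nu\le(1+\epsilon)|\omega|$ and $|\nabla\nu|\le1+\epsilon$. Since $|\sin|''+|\sin|=2\delta_0+2\delta_\pi$, the Laplacian of $\nu$ is $(1+f(\arg\omega))/|\omega|$ away from zero. Hence $\Phi=\sum_j\nu(z_j)$ has Levi matrix $K_f$. By Cauchy–Schwarz,

$$|2\partial\Phi(v)|^2\le(1+\epsilon)^2\Big(\sum_j|a_j^\top v|\Big)^2\le(1+\epsilon)^2\,\Phi\,\mathcal L\Phi(v).$$

With $\alpha=2\epsilon$ we have $(1-\alpha)(1+\epsilon)^2\le1$, so $\Phi^\alpha$ is psh.

Let $W_1=\Phi$ where $\Phi\le1$, and $W_1=1+(\Phi^\alpha-1)/\alpha$ elsewhere. This is a convex increasing function of $\Phi^\alpha$, so it is psh. Let $W_2=1+\gamma\log|z|_1$ with $\gamma=(1+2\epsilon)/(1-\epsilon)$. Where $\Phi\le1$, we have $W_2\le|z|_1\le W_1$. Where $\Phi=e$, we have $W_2\ge2+\alpha\ge W_1$.

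Thus the function equal to $\max(W_1,W_2)$ on $\{\Phi<e\}$ and to $W_2$ elsewhere is continuous and psh. Lemma 2(b) gives $\int_{\Phi<1}\det K_f\le(2\pi\gamma)^d/d!$. By homogeneity, the integral over $\{\Phi<t\}$ scales as $t^d$. To finish, take $t=(1+\epsilon)s$ and note that $(1+\epsilon)\gamma\le1+10\epsilon$. ∎

The first main step shows that $\Lambda$ dominates every likelihood, including those on the boundary of the model.

**Theorem 2.** *For all $p\in V\cap\Delta_m$ and all $w$, we have $\Lambda(w)\ge p(w)$.*

*Proof.* Assume $p(w)>0$. Choose a real positive definite matrix $\Sigma$ maximizing

$$\log\det\Sigma-k\sum_js_j,\qquad\text{where}\quad s_j=\sqrt{p_j^2+\sigma_j^2},\quad\sigma_j^2=a_j^\top\Sigma a_j.$$

A maximizer exists because the $a_j$ span $\mathbb R^d$. Stationarity gives

$$J:=\sum_j\frac{a_ja_j^\top}{s_j}=\frac2k\Sigma^{-1}.$$

Put $\lambda_j=\sigma_j/s_j$ and $\ell_j=a_j^\top J^{-1}a_j/s_j=ks_j\lambda_j^2/2$. Then $\sum_j\ell_j=d$.

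Let $\theta$ be circular complex Gaussian with covariance $\Sigma$, centered at the parameter of $p$. Its entropy is $d\log(\pi e)+\log\det\Sigma$, and $z_j$ has the law of $p_j+\sigma_jg$. We estimate the expected logarithm of each factor in (1).

First, subharmonicity gives $\mathbb E\log\prod_i|z_{w_i}|\ge\log p(w)$.

Second, put $Q=|z_j|^2/s_j^2-1$ and $\lambda=\lambda_j$. Its moments are $\mathbb EQ=0$, $\mathbb EQ^2=2\lambda^2-\lambda^4$ and $\mathbb EQ^3=6\lambda^4-4\lambda^6$. The inequality $\sqrt{1+Q}\le1+Q/2-Q^2/8+Q^3/16$ gives

$$\mathbb E|z_j|/s_j\le1-\lambda^2/4+\lambda^4/2.$$

Also $p_j/s_j=\sqrt{1-\lambda^2}\ge1-\lambda^2/2-\lambda^4/2$. Therefore

$$2k\,\mathbb E\tau\le2k\sum_js_j(\lambda_j^2/4+\lambda_j^4)=d+4\sum_j\ell_j\lambda_j^2. \tag{2}$$

Third, $\log\det\sum_je^{t_j}a_ja_j^\top/s_j$ is convex in $t$ by the Cauchy–Binet formula, and its gradient at zero is $(\ell_j)$. So

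$$\log\det H_\kappa\ge\log\det J+\sum_j\ell_j\Big(\log\frac{s_j}{|z_j|}+\log\big(1+\kappa\sin^2\arg z_j\big)\Big).$$

The first logarithm in the sum has nonnegative mean, since $\mathbb E|z_j|^2=s_j^2$. From $|z_j|^2\le s_j^2(1+|g|^2)$ we get $\sin^2\arg z_j\ge\lambda_j^2Y$. By concavity, the second logarithm has mean at least $\lambda_j^2\,\mathbb E\log(1+\kappa Y)\ge4\lambda_j^2$. Thus

$$\mathbb E\log\det H_\kappa\ge\log\det J+4\sum_j\ell_j\lambda_j^2. \tag{3}$$

By Jensen's inequality, the logarithm of the integral in (1) is at least the entropy of $\theta$ plus the expected logarithm of the integrand. The sums in (2) and (3) cancel, leaving $\log p(w)+d\log(2\pi/k)$. ∎

The second step bounds the mass of the prior. Put $M_\kappa(T)=\int_{\tau<T}\det H_\kappa\,d\theta$. Although $\kappa$ can multiply the density by $(1+\kappa)^d$, it does not affect the leading term of the bound.

**Theorem 3.** *For every $\kappa>0$ there is a constant $C_\kappa$, depending only on $\kappa$, such that for all $T>0$*

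$$M_\kappa(T)\le\frac{\big(2\pi R(1+C_\kappa R)\big)^d}{d!}.$$

*Proof.* Applying Lemma 2(b) to $W_T$ gives $M_0(T)\le(2\pi R)^d/d!$. Since $M_\kappa\le(1+\kappa)^dM_0$, we may assume that $R$ is below any fixed threshold depending on $\kappa$. We will map $\{\tau<T\}$ into a ball from Lemma 4 while preserving mass.

*Parameters.* Choose $c_0>0$ with $\sinh c_0-c_0\ge2\kappa$. Define $c$ by $e^{-c}=T/R\le R/2$, and put $b=c-c_0$. Let

$$\psi(h)=\kappa(1-\tanh h),\qquad G(h)=h-\psi(h),\qquad G_*(h)=h-\psi(b+h)+\psi(b-h).$$

The function $\psi$ is decreasing, takes values in $(0,2\kappa)$, and satisfies $\psi(b)\le2\kappa e^{-2b}=O_\kappa(R^2)$.

Define $f(\phi)=G_*'(h)-1$, where $\sinh h=\cos\phi/|\sin\phi|$. It is nonnegative, continuous and $\pi$-periodic. Since $|d\phi|=\operatorname{sech}h\,dh$, the parameter of Lemma 4 is

$$\epsilon=\kappa\int_{\mathbb R}\operatorname{sech}^2s\,\operatorname{sech}(s-b)\,ds\le2\pi\kappa e^{-b}=O_\kappa(R).$$

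*The map.* Write $\theta=\xi+i\eta$, and fix $\eta$ with all $y_j=a_j^\top\eta$ nonzero. This excludes a null set. For $z=p^\circ+A(\xi+i\eta)$ and $z'=A(\xi'+i\eta)$, define $h_j$ and $h'_j$ by

$$\operatorname{Re}z_j=|y_j|\sinh h_j,\qquad\operatorname{Re}z'_j=|y_j|\sinh h'_j.$$

Put $F(\xi)=\sum_jG(h_j)a_j$ and $F_*(\xi')=\sum_jG_*(h'_j)a_j$. Because $|z_j|=|y_j|\cosh h_j$, their Jacobian matrices are $H_\kappa$ and $K_f$. Both maps are therefore gradients of strictly convex functions, and are injective. The potential of $F_*$ is superlinear, so $F_*$ is onto $\mathbb R^d$. Set $\xi'=F_*^{-1}(F(\xi))$. This injection carries $\det H_\kappa\,d\xi$ to $\det K_f\,d\xi'$ on its image.

*The image.* Put $u_j=h_j-c$. Take the inner product of $F_*(\xi')-F(\xi)=0$ with $\xi'$. Using $\sum_ja_j=0$, we obtain

$$\sum_j|y_j|\sinh h'_j\,\big[G_*(h'_j)-u_j+\psi(u_j+c)\big]=0. \tag{4}$$

We claim that, for all real $h$ and $u$,

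$$(1-\psi(b))\cosh h-\cosh u\le\sinh h\,\big[G_*(h)-u+\psi(u+c)\big]. \tag{5}$$

Put $\delta=h-u$. Convexity gives $\cosh h-\cosh u\le\delta\sinh h$. For $h\ge0$ this proves (5), because $G_*(h)\ge h$.

For $h<0$ we have $\psi(b-h)\sinh h\ge-\psi(b)\cosh h$. It therefore suffices to show that

$$\cosh h-\cosh u\le\sinh h\,\big[\delta+\psi(u+c)-\psi(h+b)\big].$$

If $\delta\le c_0$, then $\psi(u+c)\le\psi(h+b)$, and convexity again suffices. If $\delta>c_0$, then

$$\cosh u=\cosh(|h|+\delta)\ge\cosh h+|\sinh h|\sinh\delta\ge\cosh h+|\sinh h|(\delta+2\kappa).$$

This completes the proof of (5).

Multiply (5) by $|y_j|$, sum over $j$, and use (4). When $\tau(z)<T$, we get

$$(1-\psi(b))|z'|_1\le\sum_j|y_j|\cosh(h_j-c)=\tau\cosh c+e^{-c}\sum_j\operatorname{Re}z_j<T\cosh c+e^{-c}=R.$$

Now integrate over $\eta$ and apply Lemma 4 with $s=R/(1-\psi(b))$. ∎

*Proof of Theorem 1.* Lemma 1 covers $k\le r$, so let $k\ge r$. By Theorem 2, the regret of the predictor is at most $\log\sum_w\Lambda(w)$. Since $\sum_w\prod_i|z_{w_i}|=(1+\tau)^k\le e^{k\tau}$,

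$$\sum_w\Lambda(w)\le\Big(\frac k{2\pi}\Big)^d\int_0^\infty ke^{-kT}M_\kappa(T)\,dT. \tag{6}$$

There is an absolute constant $C_1$ with $R(1+C_\kappa R)\le\sqrt{2T}\,e^{C_1\sqrt T}$ for all $T$. By Theorem 3, the right side of (6) is at most

$$e^{L_r(k)}\,\mathbb Ee^{\beta\sqrt Z},\qquad Z\sim\mathrm{Gamma}(a,1),\quad a=\frac d2+1,\quad\beta=\frac{C_1d}{\sqrt k}.$$

Use $\sqrt Z\le(Z/t+t)/2$ with $t=\sqrt a+\beta$. This gives

$$\log\mathbb Ee^{\beta\sqrt Z}\le\frac{\beta t}2-a\log\Big(1-\frac\beta{2t}\Big)\le\frac32\beta\sqrt a+\frac{\beta^2}2\le C\sqrt{r^3/k}.$$

Finally, $L_r(k)\le\rho_r(k)$ by Lemma 1. ∎

### 4.1 The Models That Tie with an $r$-Word Vocabulary

Call $V$ a *split vocabulary* if it has a basis of probability vectors with disjoint supports.

**Theorem 4.** *If $V$ is a split vocabulary, then $\mathrm{Reg}_k(V)=\rho_r(k)$ for all $k$. Otherwise, $\limsup_{k\to\infty}(\mathrm{Reg}_k(V)-\rho_r(k))<0$.*

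*Proof.* In a split vocabulary, the likelihood is the likelihood of the support labels times a factor free of the parameter. For each label sequence these factors sum to one, which proves the first statement.

For the second, delete all coordinates that vanish identically on $V$. Suppose $|z|\in V$ for every $z=p^\circ+A\theta$ with $\tau>0$ and no zero coordinate. By density and scaling, $|v|\in V$ for all $v\in V$. Then $V$ is a vector sublattice of $\mathbb R^m$. Such a lattice is spanned by its atoms, which have disjoint supports, so $V$ is split.

If $V$ is not split, some such $z$ therefore has $|z|\notin V$. By Lemma 3, the Levi matrix of $\theta\mapsto U(p^\circ+A\theta)$ is positive definite there. A small neighborhood of this point has $(dd^cU)^d$-mass $\delta>0$, and it lies in $\{\tau>T\}$ for all small $T$. Applying Lemma 2(b) to $W_T$ now gives

$$M_0(T)\le(1-\delta)(2\pi R)^d/d!.$$

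By Cauchy–Binet, $\det H_\kappa$ is a polynomial in $\kappa$ with nonnegative coefficients. Hence $M_\kappa\le M_0+(\kappa/\kappa')M_{\kappa'}$ for $\kappa'>\kappa$. Apply Theorem 3 to $\kappa'$, let $T\to0$, and then let $\kappa'\to\infty$. We obtain

$$\limsup_{T\to0}\frac{d!\,M_\kappa(T)}{(2\pi R)^d}\le1-\delta.$$

Substitute $T=Z/k$ in (6). Theorem 3 supplies an integrable majorant, so the reverse Fatou lemma gives $\limsup_k(\mathrm{Reg}_k(V)-L_r(k))\le\log(1-\delta)$. Since $L_r(k)\le\rho_r(k)$, the result follows. ∎

### 4.2 Impact of an Unknown Subspace

When $V$ is unknown, the model is a singular algebraic set. The next theorem applies to all such models.

**Theorem 5.** *Let $X\subseteq E$ be algebraic of pure dimension $D\ge1$ and meet $\Delta_m$. Let $(P_w)$ be finitely many polynomials with $\sum_w|P_w(z)|\le|z|_1^N$ on $E$, where $N\ge1$. Then*

$$\log\sum_w\max_{p\in X\cap\Delta_m}|P_w(p)|\le\frac D2\log\Big(1+\frac ND\Big)+\log\deg X+6D.$$

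*In particular, this bounds the regret of $X\cap\Delta_m$ on $N$ independent observations.*

*Proof.* Fix $t>0$ and $p\in X\cap\Delta_m$. With $v=z-p$, put

$$s_j=\sqrt{p_j^2+|v_j|^2},\qquad B(v)=\sum_j(s_j-p_j).$$

Then $|2\partial s_j|=|v_j|/s_j$ and $\mathcal Ls_j=(s_j^2+p_j^2)/s_j^3$. It follows that $\mathcal Ls_j\le3/|z_j|$ and $|2\partial s_j|^2\le2(s_j-p_j)\mathcal Ls_j$. We also have

$$|z_j|-\operatorname{Re}z_j\le\min\Big\{2|v_j|,\frac{|v_j|^2}{2p_j}\Big\}\le3(s_j-p_j).$$

Summing over $j$ and using Cauchy–Schwarz, we obtain

$$\mathcal LB\le3\mathcal L|z|_1,\qquad|2\partial B|^2\le2B\,\mathcal LB,\qquad\tau\le3B. \tag{7}$$

Let $\Phi=B^2/(4t)$ where $B\le2t$, and $\Phi=B-t$ elsewhere. This function is psh. By (7) and the chain rule, so is $9|z|_1-\Phi$.

Let $\|\cdot\|$ be the complex norm whose unit ball is $\{B\le t\}$. Put $\Psi=t\log\|v\|$ inside this ball and $\Psi=B-t$ outside. Outside the ball, convexity gives $B-t\ge t(\|v\|-1)\ge t\log\|v\|$, so $\Psi$ is psh. Moreover $\Psi\le\Phi$, with equality where $B\ge2t$.

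Apply Lemma 2(c) with $u=|P_w|$ to $\max(\Psi,t\log\epsilon)$ and $\Phi$ on $\{B<3t\}$. Let $\epsilon\to0$, and use parts (d) and (a). This yields

$$t^D|P_w(p)|\le\int_{X\cap\{B<3t\}}|P_w|\,(dd^c\Phi)^D\le9^D\int_{X\cap\{\tau<9t\}}|P_w|\,(dd^c|z|_1)^D.$$

The last integral does not depend on $p$. Sum over $w$ and apply Lemma 2(b) to $W_{9t}$. We get

$$\sum_w\max_p|P_w(p)|\le(9/t)^D(1+9t)^N\big(9t(2+9t)\big)^{D/2}\deg X.$$

For $t=D/(18N)$, this is at most $(162\sqrt e)^D(1+N/D)^{D/2}\deg X$, and $162\sqrt e<e^6$. ∎

**Corollary 1.** *Let $2\le r\le\min(m,n)$. Let $\mathcal R$ be the minimax regret over all column-stochastic $m\times n$ matrices of rank at most $r$, with $k$ tags per image. Put $N=nk$ and $D=n(r-1)+r(m-r)$. Then*

$$0\le\frac{\mathcal R}n-\rho_r(k)\le C\min\Big\{k,\sqrt{r^3/k}\Big\}+\frac{rm\log(3rmN)+1}n, \tag{8}$$

$$\mathcal R\le\frac D2\log\Big(1+\frac ND\Big)+7D. \tag{9}$$

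*Proof.* Matrices supported on $r$ fixed words give the lower bound in (8).

For the upper bound, choose a basis $p_1,p_2,\dots$ of maximal volume among the columns of $P$. Every column is then $p=\sum_i\theta_ip_i$, with $|\theta_i|\le1$ and $\sum_i\theta_i=1$. Put $h=1/(2rmN)$, and round $p_i+rh\mathbf 1$ up to a vector $q_i\in h\mathbb Z^m$. The vector $q=\sum_i\theta_iq_i$ satisfies $0\le q-p\le2rh\mathbf 1$. Thus $q/|q|_1\ge p/(1+1/N)$.

Up to a factor $e$, every likelihood is therefore dominated by one whose columns lie in one of at most $(3rmN)^{rm}$ fixed $r$-dimensional subspaces. For each subspace, the sum of maximized likelihoods factors over images. Theorem 1 now gives (8).

For (9), let $X\subset\mathbb C^{m\times n}$ consist of the matrices of rank at most $r$ with all column sums $1/n$. As polynomials in $z=P/n$, the likelihoods satisfy

$$\sum_w|P_w(z)|=\prod_{i=1}^n(n|z_{*,i}|_1)^k\le|z|_1^N.$$

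Subtracting the first column from the others identifies $X$ with the product of $\mathbb C^{m-1}$ and the variety of $(m-1)\times(n-1)$ matrices of rank at most $r-1$. So $X$ is irreducible of dimension $D$. The classical degree formula [10, Example 19.10] gives

$$\deg X=\prod_{a=1}^{m-r}\prod_{b=1}^{n-r}\Big(1+\frac{r-1}{a+b-1}\Big)\le\binom{m+n-2r}{m-r}^{r-1}\le2^D.$$

Theorem 5 completes the proof. ∎

By (8), the comparison with an $r$-word vocabulary survives when the subspace must be learned from a large gallery. Bound (9) covers galleries of every size. It is also valid without any lower bound on the entries of $P$.

## 5 Examples

**Rank Three with Many Topics.** Let $V$ be spanned by $\mathbf 1$, $(\cos(2\pi j/m))_j$ and $(\sin(2\pi j/m))_j$. Then $V\cap\Delta_m$ is a regular $m$-gon. If its members were all mixtures of $s$ topics, it would be the image of a polytope with at most $s$ facets. Counting faces as in [8] forces $s\ge\log_2m$. Nevertheless, Theorem 1 gives regret at most $\log k+O(k^{-1/2})$, uniformly in $m$.

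**The Square.** For the model $p=\frac12(x,1-x,y,1-y)$, we have

$$e^{\mathrm{Reg}_k(V)}=2^{-k}\sum_j\binom kje^{\rho_2(j)+\rho_2(k-j)}\sim\frac{\pi k}4,$$

whereas $e^{\rho_3(k)}\sim k$. The limit in Theorem 4 is therefore $\log(\pi/4)$.

**The Degree Term.** A union of $s$ vocabularies of $r$ words with disjoint supports has degree $s$ and regret $\rho_r(k)+\log s$. Hence the coefficient of $\log\deg X$ in Theorem 5 cannot be reduced.

## 6 Conclusions

Under logarithmic loss, the rank assumption does replace $m$ by $r$, with the exact additive constant and a remainder independent of the vocabulary. Among fixed subspaces, split vocabularies are the only asymptotically hardest models.

Two questions remain open. We have proved $\mathrm{Reg}_k(V)\le\rho_r(k)$ without a remainder only for $k$ sufficiently large in terms of $V$, and we conjecture that it holds for every $k$. We have also not shown that the predictor (1) can be computed efficiently.
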